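# The Price of Honest Confidence Intervals for Cost-Effective Regression with Random Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariates are costly to collect, a natural object of inference is a coefficient vector that nearly minimizes prediction risk plus collection cost. Population versions of non-convex penalized regression have been proposed for this role. We ask how close to the minimum any population parameter can be if it is to have uniformly valid confidence intervals of vanishing length.

Consider $p$ equally costly covariates whose unknown covariance matrix has eigenvalues in $[1,\kappa]$. The infimum of the worst-case ratio to the minimum equals $1+\sqrt\kappa$ when $\sqrt\kappa$ is an integer smaller than $p$, and it tends to $1+\sqrt\kappa$ as $p\to\infty$ for every $\kappa$. Every ratio above $1+\sqrt\kappa$ is achieved by thresholding one gradient step from a population MCP solution, with root-$N$ intervals for fixed $p$ and bounded fourth moments. Under the same requirement on intervals, local solutions of problems with a fixed separable sparse penalty have ratio at least $\min\{p,\lfloor\kappa/4\rfloor\}$, and the LASSO achieves $\kappa/4+O(\kappa^{2/3})$. When a $k$-sparse parameter competes in excess risk with the best $s$ covariates, the threshold is exactly $1+\kappa s/(k+1-s)$ for all $1\le s\le k<p$.

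**Keywords:** confidence interval; cost-effective regression; lower bound; non-convex penalty; random design

## 1 Introduction

Sparse penalized regression is often used because a model with fewer covariates is cheaper to apply. The LASSO (Tibshirani, 1996) replaces the number of covariates by a convex function. Non-convex penalties such as SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) follow that number more closely.

For inference, Lu et al. (2017) constructed confidence intervals for the population LASSO parameter. Yu et al. (2020) extended the construction to local solutions of

$$\min_\beta\ E(Y-X^T\beta)^2+\sum_{j=1}^pP_j(|\beta_j|) \tag{1}$$

with general penalties. Their motivating application is cost-effective regression. Covariate $j$ costs $c_j>0$ to collect, and the penalty is a smooth substitute for the last term of

$$J(\beta)=E(Y-X^T\beta)^2+\lambda\sum_{j=1}^pc_j\,1\{\beta_j\ne0\},\qquad\lambda>0. \tag{2}$$

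Their intervals are justified at a fixed distribution. One would like to improve this in two ways. Coverage should be honest, that is, uniform over distributions. The parameter being covered should also come with a guarantee for (2).

In this paper, we determine how far the two improvements can be made together. We call any map from distributions to coefficient vectors a *target*, and its worst-case ratio $J/\min J$ its *price*. We assume equal costs and a covariance matrix with eigenvalues in $[1,\kappa]$. There are three contributions.

First, the optimal price of a target with honest shrinking intervals is $1+\sqrt\kappa$, up to a rounding effect that vanishes as $p\to\infty$. The lower bound holds at every sample size and places no restriction on computation. It also applies to estimators: below the bound, their worst-case variance cannot tend to zero.

Second, solutions of (1) are far from optimal when $\kappa$ and $p$ are large. If $p\ge\kappa/4$, the best price of those with honest shrinking intervals is $\kappa/4+O(\kappa^{2/3})$. The LASSO attains it, so non-convexity gives no first-order gain within (1). The optimal price is approached by thresholding the normal map solution of Yu et al. for a suitable MCP.

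Third, for the budget-constrained problem we find the exact threshold in every dimension.

Several earlier results express a conflict between sparsity and stability. Breiman (1996) described the instability of subset selection. Xu et al. (2012) showed that algorithms which discard duplicated features are not uniformly stable. Pötscher (2009) proved that honest confidence sets for the true coefficients are large if they are built around a sparse estimator. Chakraborty et al. (2026) studied minimax estimation under stability constraints.

The closest result we know is Lemma 2 of Liu and Barber (2020). It implies that iterative thresholding with a continuous operator cannot guarantee to match the best fit at a smaller sparsity level. Our bounds apply to all targets and give the size of the unavoidable loss.

The obstruction is different from the computational one. Polynomial-time algorithms match the best $s$-sparse fit to any additive accuracy with $O(\kappa s)$ covariates (Axiotis and Sviridenko, 2022), and the exponent of $\kappa$ is optimal under a complexity hypothesis (Lin et al., 2026). Zhang et al. (2017) showed that separable penalties can have suboptimal sampling error. Our loss is already present at the population level.

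Our tools have precedents as well. Topological lower bounds are used in nonlinear approximation (DeVore et al., 1993) and in the study of replicability (Chase et al., 2023). The upper bounds start from the perspective relaxation, which yields the MCP (Dong et al., 2015) and the $k$-support norm (Argyriou et al., 2012). Rounding such relaxations is also an established idea (Pilanci et al., 2015; Yi and Li, 2026). What we show is that a Lipschitz rounding meets the topological bound, including its constant.

Section 2 gives the definitions and lemmas, and Section 3 the main results. Examples and a discussion follow in Sections 4 and 5. All proofs are in the supplementary material at the end.

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_\Sigma^2=v^T\Sigma v$, and $\|v\|_0$ for the number of nonzero entries. Soft thresholding is $\mathrm{soft}(x,\tau)=\mathrm{sign}(x)(|x|-\tau)_+$. A vector in $\mathbb R^n$ with $n\le p$ is padded with zeros when used in $\mathbb R^p$.

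## 2 Background and problem formulation

### 2.1 Background on honest confidence intervals

We observe $N$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$ with distribution $F$, where $p\ge2$. Fix $\kappa\ge1$ and $\alpha\in(0,1/2)$.

**Assumption 1.** The vector $(X,Y)$ has mean zero and finite fourth moments, and $\Sigma=E[XX^T]$ satisfies $I\preceq\Sigma\preceq\kappa I$.

Let $\mathcal F$ be the class of such distributions. Let $\mathcal F(V)$ be the subclass in which $EY^4\le V$ and $EX_j^4\le V$ for all $j$. The lower eigenvalue bound is a normalization, since rescaling the covariates does not change the risk or cost of a predictor. Define

$$\gamma=E[XY],\quad\beta^*=\Sigma^{-1}\gamma,\quad\sigma^2=E(Y-X^T\beta^*)^2,\quad\mathcal E(\beta)=\|\beta-\beta^*\|_\Sigma^2 .$$

The prediction risk is $\sigma^2+\mathcal E(\beta)$. Put $J^*=\min_\beta J(\beta)$ and $\mathcal E_s=\min_{\|\beta\|_0\le s}\mathcal E(\beta)$.

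A *target* is any map $T:\mathcal F\to\mathbb R^p$. Its *price* is the infimum of all $C$ such that $J(T(F))\le CJ^*$ for every $F\in\mathcal F$.

We call $T$ *inferable* if, for every $V$ and $j$, there are intervals $I_{N,j}$ such that

$$\liminf_{N\to\infty}\ \inf_{F\in\mathcal F(V)}\mathrm{Prob}_F\{T_j(F)\in I_{N,j}\}\ge1-\alpha$$

and the length of $I_{N,j}$ tends to zero in probability under each $F\in\mathcal F(V)$. No rate is required.

The following observation is in the tradition of Bahadur and Savage (1956).

**Lemma 1.** *Let $F_i$ and $F_i'$ be sequences of Gaussian distributions in $\mathcal F$ whose covariance matrices converge to that of a nondegenerate centered Gaussian distribution $F^\circ$. Suppose that $T_j(F_i)\le l$ and $T_j(F_i')\ge l+\delta$ for all $i$. Fix $N$. If an interval covers $T_j$ with probability at least $1-\alpha$ under every $F_i$ and $F_i'$, then under $F^\circ$ its length is at least $\delta$ with probability at least $1-2\alpha$.*

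In particular, an inferable target is continuous on the nondegenerate Gaussian distributions in $\mathcal F$.

We locate discontinuities with the KKM lemma (Knaster et al., 1929), which states the following. Let a simplex have vertices $v_0,\dots,v_n$, and let $W_0,\dots,W_n$ be closed subsets of it. If $\mathrm{conv}\{v_i:i\in\mathcal I\}\subseteq\bigcup_{i\in\mathcal I}W_i$ for every nonempty $\mathcal I$, then $\bigcap_iW_i\ne\emptyset$.

### 2.2 Transformations of the population problem

**Assumption 2.** The function $\Omega:\mathbb R^p\to[0,\infty)$ satisfies $\Omega(0)=0$, and $\Omega+\rho\|\cdot\|^2$ is convex for some $\rho\in[0,1)$.

Under Assumptions 1 and 2, $\mathcal E+\Omega$ is strongly convex. Denote its minimizer by $\tilde\beta$, and set

$$r=\gamma-\Sigma\tilde\beta,\qquad z=\tilde\beta+r/\kappa,\qquad E_0=\mathcal E(\tilde\beta)-\|r\|^2/\kappa. \tag{3}$$

These quantities depend only on $(\Sigma,\gamma)$. For a separable penalty, $z$ is the slope part of $G^*(z_0)$ in the notation of Yu et al. (2020), with their constant $m$ equal to $\kappa-1/2$.

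**Lemma 2.** *Under Assumptions 1 and 2, $E_0\ge0$, and $\mathcal E(\beta)\le E_0+\kappa\|\beta-z\|^2$ for every $\beta$.*

For $F\in\mathcal F(V)$, the pair $(\Sigma,\gamma)$ lies in the compact convex set

$$\mathcal K=\{(\Sigma,\gamma):I\preceq\Sigma\preceq\kappa I,\ \|\gamma\|^2\le\kappa\sqrt V\}.$$

Let $(\hat\Sigma,\hat\gamma)$ be the Euclidean projection of the sample second moments onto $\mathcal K$. Let $\hat T$ be the target computed from this pair.

**Lemma 3.** *Suppose that Assumption 2 holds. Let $T=\tilde\beta$, or let $T=\Psi(z)$ where $\|\Psi(z)-\Psi(z')\|_\infty\le2\|z-z'\|$ for all $z,z'$. For every $N$ and $F\in\mathcal F(V)$, the intervals*

$$\hat T_j\pm\frac{2(1+2V^{1/4})}{1-\rho}\sqrt{\frac{p(p+1)V}{\alpha N}},\qquad j=1,\dots,p, \tag{4}$$

*cover all coordinates of $T(F)$ with probability at least $1-\alpha$. Moreover, $E\|\hat T-T\|^2=O(1/N)$ uniformly on $\mathcal F(V)$.*

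### 2.3 A family of Gaussian designs

Fix $n\le p$, $b>0$ and $\sigma^2>0$. For $w\in[0,\infty)^n$, let $F_w\in\mathcal F$ be the linear model

$$X\sim\mathcal N(0,\Sigma_w),\qquad\Sigma_w=I+\frac{(\kappa-1)ww^T}{\max\{\|w\|^2,b^2\}},\qquad Y=X^Tw+\varepsilon, \tag{5}$$

where $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$. The matrix $\Sigma_w$ is continuous in $w$.

For $K\ge1$, define

$$\varphi_K(q)=\frac{1-q}{1+(K-1)q},\qquad\text{so that}\qquad\frac1{\varphi_K(s/n)}=1+\frac{Ks}{n-s}.$$

This function is convex and decreasing on $[0,1]$.

**Lemma 4.** *If $\|w\|\ge b$ and $1\le s<n$, then under $F_w$ we have $\mathcal E(0)=\kappa\|w\|^2$ and $\mathcal E_s\le\varphi_\kappa(s/n)\,\mathcal E(0)$.*

## 3 Lower bounds and construction of confidence intervals

### 3.1 A lower bound for all targets and estimators

Let $C_p$ be the largest fraction $n/s\le1+\sqrt\kappa$ with integers $1\le s<n\le p$. Taking $s=1$, or taking $n=p$, gives

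$$C_p\ge\min\{p,\lfloor1+\sqrt\kappa\rfloor\}\qquad\text{and}\qquad C_p\ge\frac{(1+\sqrt\kappa)\,p}{p+1+\sqrt\kappa}. \tag{6}$$

**Theorem 1.** *Suppose that all $c_j=1$. For $\eta\in(0,1)$, put $C=(1-\eta)C_p$ and $\delta=\eta^{3/2}\sqrt{\lambda/\kappa}/8$. There is a compact family $\mathcal G\subset\mathcal F$ of nondegenerate Gaussian linear models with the following properties.*

*(a) Let $T$ satisfy $J(T(F))\le CJ^*$ on $\mathcal G$. Then there are $F^\circ\in\mathcal G$ and $j$ such that, for every $N$ and $\alpha$, any interval covering $T_j$ with probability at least $1-\alpha$ throughout $\mathcal G$ satisfies*

$$\mathrm{Prob}_{F^\circ}\{\text{length}\ge\delta\}\ge1-2\alpha.$$

*(b) For any $N$, let $\hat\beta$ be a possibly randomized estimator with $E_FJ(\hat\beta)\le CJ^*$ on $\mathcal G$. Then $\sum_j\mathrm{Var}_{F^\circ}(\hat\beta_j)\ge\eta\delta^2/2$ for some $F^\circ\in\mathcal G$.*

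The length $\delta$ depends on neither $N$ nor $p$. Since (a) holds for each target and each $N$, letting the target change with the sample size does not shorten the worst-case interval. Part (b) covers procedures with no fixed target, such as reporting whichever local solution an algorithm finds.

When $p\le1+\sqrt\kappa$, the bound is $C_p=p$. This is the cost of all the covariates divided by the cost of one.

### 3.2 Confidence intervals for a nearly optimal target

We now allow arbitrary costs. Fix $\rho\in(0,1)$, write $\ell_j=\lambda c_j$, and take $\Omega(\beta)=\sum_jP_j(|\beta_j|)$ with

$$P_j(t)=\ell_j-\big(\sqrt{\ell_j}-\sqrt\rho\,t\big)_+^2 . \tag{7}$$

This is the MCP with regularization parameter $2\sqrt{\rho\ell_j}$ and $a=1/(2\rho)$. It satisfies Assumption 2. With $z$ from (3), define

$$T_j=\mathrm{soft}\big(z_j,\sqrt{\ell_j/\kappa}\big). \tag{8}$$

Computing $\hat T$ takes one strongly convex minimization, one gradient step and one thresholding step.

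**Theorem 2.** *For any positive costs, the target (8) has price at most $1+\sqrt{\kappa/\rho}$, and the intervals (4) are valid for it. For fixed $p$ and uniformly on $\mathcal F(V)$,*

$$EJ(\hat T)\le\big(1+\sqrt{\kappa/\rho}\big)J^*+O(N^{-1/2}),\qquad\sum_j\mathrm{Var}(\hat T_j)=O(1/N).$$

Letting $\eta\downarrow0$ and $\rho\uparrow1$, and using (6), gives the main conclusion.

**Corollary 1.** *With equal costs, the infimum of the prices of inferable targets lies in $[C_p,1+\sqrt\kappa]$. It equals $1+\sqrt\kappa$ if $\sqrt\kappa$ is an integer smaller than $p$. For every $\kappa$, it converges to $1+\sqrt\kappa$ as $p\to\infty$.*

### 3.3 The price of population penalized parameters

We next show that the last two steps of the construction cannot be replaced by a better choice of penalty. The following condition is Assumption 1(a) of Yu et al. (2020).

**Assumption 3.** Each $P_j$ is nonnegative, nondecreasing and continuously differentiable on $[0,\infty)$, with $P_j'(0)>0$.

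The penalties may depend on $p$, $\kappa$ and $\lambda$, but not on $F$. Call $\beta$ *stationary* if $r=\gamma-\Sigma\beta$ satisfies $2r_j=\mathrm{sign}(\beta_j)P_j'(|\beta_j|)$ when $\beta_j\ne0$, and $2|r_j|\le P_j'(0)$ when $\beta_j=0$. Every local solution of (1) is stationary.

**Theorem 3.** *Suppose that all $c_j=1$.*

*(a) Under Assumption 3, let $T$ be an inferable target such that $T(F)$ is stationary for every $F\in\mathcal F$. Then its price is at least*

$$\min\Big\{p,\ \Big\lfloor\frac{(1+\kappa)^2}{4\kappa}\Big\rfloor\Big\}.$$

*(b) The population LASSO with $P_j(t)=2\kappa^{1/3}\sqrt\lambda\,t$ is inferable and has price at most $\kappa/4+12\kappa^{2/3}$.*

The proof of (a) shows that inferability forces (1) to be convex throughout $\mathcal F$, however the local solution is selected. The constant $(1+\kappa)^2/(4\kappa)$ is the one in the Kantorovich inequality.

### 3.4 Extension to a budget constraint

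Suppose now that the target may use $k$ covariates and is compared with the best choice of $s$. Let $\Theta=\{\theta\in[0,1]^p:\sum_j\theta_j\le s\}$, and for $\rho\in(0,1)$ take

$$\Omega(\beta)=\rho\min_{\theta\in\Theta}\sum_j\frac{\beta_j^2}{\theta_j}-\rho\|\beta\|^2, \tag{9}$$

with $0/0=0$ and $x/0=\infty$ for $x>0$. The minimum in (9) is the squared $s$-support norm. Let $\tau$ be the $(k+1)$th largest of $|z_1|,\dots,|z_p|$, and define

$$T_j=\mathrm{soft}(z_j,\tau). \tag{10}$$

**Theorem 4.** *Let $1\le s\le k<p$ and*

$$A^*=1+\frac{\kappa s}{k+1-s}.$$

*(a) There is a compact family $\mathcal G\subset\mathcal F$ of nondegenerate Gaussian linear models with the following property. If $\|T\|_0\le k$ and $\mathcal E(T)\le A\mathcal E_s$ on $\mathcal G$ for some $0\le A<A^*$, then the conclusion of Theorem 1(a) holds with $\delta=(1-\sqrt{A/A^*})/\sqrt k$.*

*(b) The intervals (4) are valid for the target (10), and throughout $\mathcal F$ this target satisfies*

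$$\|T\|_0\le k,\qquad\mathcal E(T)\le\Big(1+\frac{(\kappa/\rho)\,s}{k+1-s}\Big)\mathcal E_s .$$

Thus $A^*$ is the exact threshold. Since $A^*>1$, no inferable target with at most $p-1$ covariates can always match the best single covariate.

## 4 Examples

### 4.1 Example 1: Two covariates

Let $p=2$ and $s=k=1$. In (5), take $b=1$ and move $w$ along the unit circle from $e_1$ to $e_2$. At both ends $\mathcal E_1=0$, so a target with a finite ratio equals $w$ there. A continuous path of 1-sparse vectors from $e_1$ to $e_2$ passes through the origin. At that point its excess risk is $\kappa$, whereas $\mathcal E_1\le\kappa/(1+\kappa)$. This gives the ratio $A^*=1+\kappa$.

### 4.2 Example 2: Moderate correlation

The two low dimensional simulations of Yu et al. (2020) use $p=8$ and covariance matrices with condition number at most 9. For the class with $p=8$ and $\kappa=9$, the optimal price is exactly 4. If six covariates may be used to compete with the best three, then $A^*=7.75$. These are worst cases over the class, not values at those two matrices.

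### 4.3 Example 3: Strong correlation

Let $\kappa=100$ and $p\ge25$. The optimal price is 11, and (8) with $\rho=0.9$ has price below 11.6. Every inferable selection of local solutions under Assumption 3 has price at least 25.

## 5 Discussion

A smooth penalty can approximate the collection cost closely, but its population solution cannot then be both nearly optimal and inferable. Replacing (1) by an arbitrary target reduces the price from about $\kappa/4$ to $1+\sqrt\kappa$ for large $p$, and no further. These bounds concern uniform coverage, so they do not contradict pointwise results such as those of Yu et al. (2020).

The results have some limits. The lower bounds use equal costs. They also vary $\Sigma$ when $\kappa>1$, and we have not determined the price when $\Sigma$ is known. The intervals (4) require $\kappa$ and $V$, and their constants are conservative. Their length diverges as $\rho\uparrow1$, and we do not settle whether the thresholds themselves are attained.

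## Supplementary Material: Proofs

### Proof of Lemma 1

Write the interval as $[L,U]$. Coverage gives $\mathrm{Prob}_{F_i}\{L\le l\}\ge1-\alpha$ and $\mathrm{Prob}_{F_i'}\{U\ge l+\delta\}\ge1-\alpha$. For fixed $N$, the laws of the sample converge in total variation by Scheffé's lemma. Both inequalities therefore hold under $F^\circ$, and a union bound finishes the proof.

For the statement after the lemma, take one sequence to be constant and use a level $\alpha'\in(\alpha,1/2)$ with $N$ large. ∎

### Proof of Lemma 2

Since $r=\Sigma(\beta^*-\tilde\beta)$, we have $\|r\|^2\le\kappa\mathcal E(\tilde\beta)$, so $E_0\ge0$. Also,

$$\mathcal E(\beta)\le\mathcal E(\tilde\beta)-2\langle r,\beta-\tilde\beta\rangle+\kappa\|\beta-\tilde\beta\|^2=E_0+\kappa\|\beta-z\|^2.\qquad∎$$

### Proof of Lemma 3

Let $\Delta^2=\|\hat\Sigma-\Sigma\|_F^2+\|\hat\gamma-\gamma\|^2$, with the Frobenius norm for matrices. Each sample moment has variance at most $V/N$, and projection is nonexpansive. Hence $E\Delta^2\le p(p+1)V/N$.

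Since $\mathcal E(\tilde\beta)\le\mathcal E(0)$, we have $\|\tilde\beta\|\le2\|\beta^*\|_\Sigma\le2V^{1/4}$. So the vector $u=\hat\gamma-\gamma-(\hat\Sigma-\Sigma)\tilde\beta$ satisfies $\|u\|\le(1+2V^{1/4})\Delta$.

Let $\hat\beta$ and $\hat z$ be the sample versions of $\tilde\beta$ and $z$. The vector $2\{\gamma-(\Sigma-\rho I)\tilde\beta\}$ is a subgradient of $\Omega+\rho\|\cdot\|^2$ at $\tilde\beta$, and the same holds for the sample versions. Monotonicity of subgradients gives

$$\big\langle u-(\hat\Sigma-\rho I)(\hat\beta-\tilde\beta),\ \hat\beta-\tilde\beta\big\rangle\ge0 .$$

Thus $\|\hat\beta-\tilde\beta\|\le\|u\|/(1-\rho)$. Moreover,

$$\hat z-z=(I-\hat\Sigma/\kappa)(\hat\beta-\tilde\beta)+u/\kappa,$$

and $I-\hat\Sigma/\kappa$ has operator norm at most $1-1/\kappa$. So $\|\hat z-z\|\le\|u\|/(1-\rho)$ as well. In either case,

$$\|\hat T-T\|_\infty\le\frac{2(1+2V^{1/4})}{1-\rho}\,\Delta .$$

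This gives the moment bound, and Markov's inequality for $\Delta^2$ gives the coverage. ∎

### Proof of Lemma 4

Here $\Sigma_ww=\kappa w$, so $\mathcal E(0)=\kappa\|w\|^2$. Let $w_S$ retain the $s$ largest entries of $w$, and put $q=\|w_S\|^2/\|w\|^2\ge s/n$. Then

$$\mathcal E(tw_S)=\|w\|^2\big[\kappa-2\kappa qt+\{q+(\kappa-1)q^2\}t^2\big].$$

The minimum over $t$ is $\kappa\|w\|^2\varphi_\kappa(q)$, which is at most $\kappa\|w\|^2\varphi_\kappa(s/n)$. ∎

### Proof of Theorem 1

Write $C_p=n/s$. In (5), take $b^2=\lambda/\kappa$ and $\sigma^2=\eta\lambda s/2$. Let $\mathcal G=\{F_w:w\in W\}$, where

$$W=\Big\{w\in[0,\infty)^n:\sum_jw_j\le D\Big\},\qquad D=n\sqrt{\frac{\lambda}{\kappa\eta}} .$$

We have $\Sigma_ww=\kappa_ww$, where $\kappa_w=1+(\kappa-1)\min\{\|w\|^2/b^2,1\}$ is continuous and lies in $[1,\kappa]$. Put $R=\mathcal E(0)=\kappa_w\|w\|^2$.

*Step 1: a bound on the optimum.* Since $(n-s)/s\le\sqrt\kappa$, we have $1/\varphi_\kappa(s/n)\ge1+\sqrt\kappa\ge C_p$. For $\|w\|\ge b$, Lemma 4 gives

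$$J^*\le\sigma^2+R/C_p+\lambda s .$$

For $\|w\|<b$ the same bound holds, because $J(0)=\sigma^2+R\le\sigma^2+\lambda$. Multiplying by $C$ yields

$$CJ^*\le(1-\eta)R+(1-\eta/2)\lambda n. \tag{11}$$

*Step 2: two alternatives.* Let $B_w$ be the constant $T(F_w)$ in part (a), and the estimator under $F_w$ in part (b). Since $\|B_w-w\|^2\le J(B_w)$, its second moment is bounded on $W$. Define

$$m(w)=EB_w,\qquad g(w)=2\kappa_w\langle w,m(w)\rangle,\qquad\epsilon=\eta\lambda n/4 .$$

Expanding the square gives $E\mathcal E(B_w)\ge R-g(w)$. If $g(w)\le\epsilon$, then (11) implies

$$\eta R+\lambda E\|B_w\|_0\le(1-\eta/4)\lambda n. \tag{12}$$

This cannot happen when $\sum_jw_j=D$. Indeed, there $\|w\|^2\ge D^2/n\ge b^2$, and so $\eta R\ge\lambda n$.

If instead $g(w)>\epsilon$, then some $j$ with $w_j>0$ has $m_j(w)\ge\epsilon/(2\kappa D)=\delta$.

*Step 3: a common point.* The simplex $W$ has vertices $v_0=0$ and $v_j=De_j$. Put

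$$W_0=\{w\in W:g(w)\le\epsilon\},\qquad W_j=\{w\in W:m_j(w)\ge\delta\},\quad j=1,\dots,n.$$

Let $w\in\mathrm{conv}\{v_i:i\in\mathcal I\}$. If $w\in W_0$, then $\sum_jw_j<D$, so $0\in\mathcal I$. Otherwise $w\in W_j$ for some $j$ with $w_j>0$, and this $j$ belongs to $\mathcal I$. By the KKM lemma, the closures of $W_0,\dots,W_n$ share a point $w^\circ$. Set $F^\circ=F_{w^\circ}$.

*Part (a).* Choose a sequence in $W_0$ converging to $w^\circ$. Along it, (12) gives $\|T\|_0<n$. Hence some fixed $j\le n$ has $T_j=0$ along a subsequence. There is also a sequence in $W_j$ converging to $w^\circ$, and along it $T_j\ge\delta$. Apply Lemma 1 with $l=0$.

*Part (b).* The law of the sample is continuous in total variation as a function of $w$. Together with the bounded second moments, the Cauchy–Schwarz inequality shows that $m$ is continuous. Thus all the $W_i$ are closed and contain $w^\circ$.

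At $w^\circ$, (12) gives $\sum_{j\le n}\mathrm{Prob}\{\hat\beta_j=0\}\ge\eta n/4$. Also $\mathrm{Var}(\hat\beta_j)\ge m_j(w^\circ)^2\,\mathrm{Prob}\{\hat\beta_j=0\}$. The variances therefore sum to at least $\eta n\delta^2/4\ge\eta\delta^2/2$. ∎

### Proof of Theorem 2

Put $K=\kappa/\rho>1$ and $C=1+\sqrt K$. Define

$$d_j=r_j^2/\kappa+P_j(|\tilde\beta_j|),\qquad f_j=\kappa(T_j-z_j)^2+\ell_j1\{T_j\ne0\}.$$

We have $P_j(|t|)\le\ell_j1\{t\ne0\}$, and $\tilde\beta$ minimizes $\mathcal E+\Omega$. These facts and Lemma 2 give

$$J^*-\sigma^2\ge E_0+\sum_jd_j,\qquad J(T)-\sigma^2\le E_0+\sum_jf_j .$$

We show that $f_j\le Cd_j$. With $u=|z_j|\sqrt{\kappa/\ell_j}$, we have $f_j=\ell_ju^2$ if $u\le1$, and $f_j=2\ell_j$ otherwise. Put $\theta=|\tilde\beta_j|\sqrt{\rho/\ell_j}$.

If $\theta=0$, stationarity gives $r_j^2\le\rho\ell_j$. Then $u<1$ and $f_j=r_j^2/\kappa=d_j$.

If $\theta>1$, then $d_j=\ell_j$, so $f_j\le2d_j\le Cd_j$.

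If $0<\theta\le1$, stationarity gives $r_j=\mathrm{sign}(\tilde\beta_j)(1-\theta)\sqrt{\rho\ell_j}$. Therefore

$$u=\theta\sqrt K+\frac{1-\theta}{\sqrt K},\qquad\frac{d_j}{\ell_j}=1-\Big(1-\frac1K\Big)(1-\theta)^2 .$$

Both expressions increase in $\theta$, and at $\theta=1/C$ they equal $1$ and $2/C$. For $\theta>1/C$, this gives $f_j=2\ell_j\le Cd_j$. On $[0,1/C]$, the function $Cd_j/\ell_j-u^2$ is concave in $\theta$, with positive endpoint values $(C-1)/K$ and $1$. So $f_j\le Cd_j$ there too.

Since $E_0\ge0$, we conclude that

$$J(T)-\sigma^2\le C(J^*-\sigma^2), \tag{13}$$

which bounds the price. Lemma 3 gives the coverage and the variance bound.

Finally, (13) involves only $(\Sigma,\gamma)$, so it also holds at $(\hat\Sigma,\hat\gamma)$. The vector $\hat T$ and the minimizers of $J$ are uniformly bounded. For bounded $\beta$, the value $\mathcal E(\beta)$ is Lipschitz in $(\Sigma,\gamma)\in\mathcal K$. Hence $J(\hat T)\le CJ^*+O(\Delta)$, where $E\Delta=O(N^{-1/2})$. ∎

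### Proof of Theorem 3

*Part (a).* We first show that stationary points are unique. Fix $j$, and consider the Gaussian models with $\Sigma=I$, $\sigma^2=1$ and $\beta^*=te_j$ for $t\ge0$. By Lemma 1, the $j$th coordinate $x(t)$ of the target is continuous in $t$.

Put $g(x)=x+P_j'(x)/2$. Stationarity gives $x(0)=0$, $x(t)\ge0$ and $t\le g(x(t))$, with equality in the last relation when $x(t)>0$. So $x(t)$ is unbounded, and by continuity it takes every positive value. Each value $x>0$ can be taken only at $t=g(x)$. It follows that $g$ is injective on $(0,\infty)$. Being continuous and tending to infinity, $g$ is strictly increasing.

Thus $x^2+P_j(|x|)$ is strictly convex for each $j$. Since $\Sigma\succeq I$, the objective in (1) is strictly convex for every $F\in\mathcal F$, and its stationary point is unique.

Now let $n$ be the asserted bound. We may assume $n\ge2$, so that $\kappa>1$. Put $a=(P_j'(0)/2)_{j\le n}$, let $a_i$ be its largest entry, and set $\xi=(1+\kappa)a_i/(2\kappa)$. Then

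$$\Big\|a-\frac{\kappa+1}2\xi e_i\Big\|^2-\Big(\frac{\kappa-1}2\xi\Big)^2=\|a\|^2-\frac{(1+\kappa)^2}{4\kappa}a_i^2\le0 .$$

A nonzero vector can be mapped to any vector of no greater length by a symmetric matrix of norm at most one, namely a multiple of a reflection or of the identity. So there is such a matrix $H$ for which

$$\Sigma=\frac{\kappa+1}2I+\frac{\kappa-1}2H\qquad\text{satisfies}\qquad\Sigma(\xi e_i)=a .$$

The eigenvalues of $\Sigma$ lie in $[1,\kappa]$.

For $\epsilon>0$, put $x^\epsilon=\epsilon\sum_{j\le n}e_j$ and $a^\epsilon=(P_j'(\epsilon)/2)_{j\le n}$. Consider the Gaussian model with this $\Sigma$, with $\beta^*=x^\epsilon+\Sigma^{-1}a^\epsilon$ and $\sigma^2=\epsilon$. The point $x^\epsilon$ is stationary, so it equals $T$, and $J(T)\ge\lambda n$. As $\epsilon\to0$, we have $\beta^*\to\xi e_i$, and therefore $J^*\le J(\xi e_i)\to\lambda$. The price is at least $n$.

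*Part (b).* Inferability follows from Lemma 3 with $\rho=0$. Put $t=\kappa^{1/3}$ and $\mu=t\sqrt\lambda$. Let $\beta^\circ$ minimize $J$, with support $S$, and write

$$v=\beta^*-\tilde\beta,\qquad a=\mu\sqrt{|S|},\qquad e=\|\beta^*-\beta^\circ\|_\Sigma,\qquad M=J^*-\sigma^2=e^2+\lambda|S| .$$

Here $r=\Sigma v$, $\|r\|_\infty\le\mu$ and $r_j\tilde\beta_j=\mu|\tilde\beta_j|$. The coordinates outside $S$ contribute nonpositive terms to $\langle r,\beta^\circ-\tilde\beta\rangle$, so this inner product is at most $a(\|v\|+e)$. Hence

$$\|v\|_\Sigma^2\le a\|v\|+ae+e\|v\|_\Sigma .$$

Since $\|v\|\le\|v\|_\Sigma$, this implies $\|v\|_\Sigma\le a+2e$. Substituting back gives $\|v\|_\Sigma^2\le a\|v\|+2ae+2e^2$.

The eigenvalue bounds give $\Sigma^2\preceq(1+\kappa)\Sigma-\kappa I$. Maximizing over $\|v\|$, we obtain

$$\mu^2\|\tilde\beta\|_0\le\|r\|^2\le(1+\kappa)\|v\|_\Sigma^2-\kappa\|v\|^2\le\frac{(1+\kappa)^2}{4\kappa}a^2+(1+\kappa)(2ae+2e^2).$$

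Now $a^2\le t^2M$, $2ae\le tM$, $e^2\le M$ and $(a+2e)^2\le(t^2+4)M$. Therefore

$$J(\tilde\beta)-\sigma^2\le\Big\{t^2+4+\frac{(1+\kappa)^2}{4\kappa}+(1+\kappa)\Big(\frac1t+\frac2{t^2}\Big)\Big\}M\le\Big(\frac\kappa4+12\kappa^{2/3}\Big)M.\qquad∎$$

### Proof of Theorem 4

Put $n=k+1$.

*Part (a).* In (5), take $b=\sigma=1$. Let $\mathcal G$ consist of the $F_w$ with $w=u/\|u\|$, where $u$ ranges over the simplex $\mathrm{conv}\{e_1,\dots,e_n\}$. Since $\Sigma_w\succeq\kappa ww^T$, Lemma 4 gives

$$\kappa(1-\langle w,T\rangle)^2\le\mathcal E(T)\le\kappa A/A^* .$$

So $\langle w,T\rangle\ge\delta\sqrt k$. The entries of $w$ on the support of $T$ sum to at most $\sqrt k$. Hence some $j$ with $w_j>0$ has $T_j\ge\delta$.

By the KKM lemma, the closures of the sets $\{u:T_j\ge\delta\}$, $j\le n$, share a point. At that point $T$ has at most $k$ nonzero entries, so $T_j=0$ for some $j\le n$. Apply Lemma 1 to the constant sequence and to a sequence along which $T_j\ge\delta$.

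*Part (b).* The function $\sum_j\beta_j^2/\theta_j$ is jointly convex and lower semicontinuous. So the minimum in (9) is attained, and it is finite and convex in $\beta$. It is at least $\|\beta\|^2$, with equality for $s$-sparse $\beta$. Thus Assumption 2 holds, and

$$\mathcal E_s\ge\mathcal E(\tilde\beta)+\Omega(\tilde\beta). \tag{14}$$

The threshold $\tau$ is 1-Lipschitz in $z$, so Lemma 3 applies. Clearly $\|T\|_0\le k$.

Let $\theta$ attain the minimum in (9) at $\tilde\beta$. If $\theta_j=0$, then $\tilde\beta_j=0$. If $\theta_j>0$, optimality in $\beta_j$ with $\theta$ fixed gives $r_j=\rho\tilde\beta_j(1/\theta_j-1)$. Put $v=\tilde\beta+r/\rho$ and $K=\kappa/\rho$. In both cases,

$$\tilde\beta_j=\theta_jv_j,\qquad r_j=\rho(1-\theta_j)v_j,\qquad z_j=\Big(\theta_j+\frac{1-\theta_j}K\Big)v_j. \tag{15}$$

We claim that $\theta_j$ and $|z_j|$ can be sorted together. For $\theta'\in\Theta$, let $\beta'_j=\theta'_jv_j$ and

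$$H(\theta')=\mathcal E(\beta')+\rho\sum_j\theta_j'(1-\theta_j')v_j^2 .$$

Then $H(\theta')\ge\mathcal E(\beta')+\Omega(\beta')\ge\mathcal E(\tilde\beta)+\Omega(\tilde\beta)=H(\theta)$. By (15),

$$\partial_jH(\theta)=-2r_jv_j+\rho(1-2\theta_j)v_j^2=-\rho v_j^2 .$$

If $\theta_i>\theta_j$, a small transfer of mass from $i$ to $j$ stays in $\Theta$. Optimality then gives $|v_i|\ge|v_j|$, and (15) gives $|z_i|\ge|z_j|$. This proves the claim. Relabel the coordinates so that both sequences are nonincreasing. Then $\tau=|z_n|$.

Substituting (15) into (14) gives

$$\mathcal E_s\ge E_0+\sum_j\Big\{\frac{r_j^2}\kappa+\rho\theta_j(1-\theta_j)v_j^2\Big\}=E_0+\kappa\sum_jz_j^2\varphi_K(\theta_j).$$

The mean of $\theta_1,\dots,\theta_n$ is at most $s/n$. By Jensen's inequality, $\sum_{j\le n}z_j^2\varphi_K(\theta_j)\ge n\tau^2\varphi_K(s/n)$. For $j>n$, we have $\theta_j\le s/n$, and so $\varphi_K(\theta_j)\ge\varphi_K(s/n)$.

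Finally, $\|T-z\|^2=n\tau^2+\sum_{j>n}z_j^2$. Since $E_0\ge0$, Lemma 2 yields

$$\mathcal E_s\ge\varphi_K(s/n)\big\{E_0+\kappa\|T-z\|^2\big\}\ge\varphi_K(s/n)\,\mathcal E(T).$$

This is the stated bound. ∎

## References

Argyriou A, Foygel R, and Srebro N (2012), "Sparse prediction with the k-support norm," *Advances in Neural Information Processing Systems*, 25.

Axiotis K and Sviridenko M (2022), "Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime," arXiv:2204.08274.

Bahadur RR and Savage LJ (1956), "The nonexistence of certain statistical procedures in nonparametric problems," *The Annals of Mathematical Statistics*, 27, 1115–1122.

Breiman L (1996), "Heuristics of instability and stabilization in model selection," *The Annals of Statistics*, 24, 2350–2383.

Chakraborty A, Luo Y, and Barber RF (2026), "Stability and accuracy trade-offs in statistical estimation," arXiv:2601.11701.

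Chase Z, Moran S, and Yehudayoff A (2023), "Stability and replicability in learning," *IEEE Symposium on Foundations of Computer Science*.

DeVore RA, Howard R, and Micchelli C (1989), "Optimal nonlinear approximation," *Manuscripta Mathematica*, 63, 469–478.

Dong H, Chen K, and Linderoth J (2015), "Regularization vs. relaxation: a conic optimization perspective of statistical variable selection," arXiv:1510.06083.

Fan J and Li R (2001), "Variable selection via nonconcave penalized likelihood and its oracle properties," *Journal of the American Statistical Association*, 96, 1348–1360.

Knaster B, Kuratowski C, and Mazurkiewicz S (1929), "Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe," *Fundamenta Mathematicae*, 14, 132–137.

Lin H, Mirrokni V, and Woodruff DP (2026), "The condition-number barrier in sparse least squares," arXiv:2608.02588.

Liu H and Barber RF (2020), "Between hard and soft thresholding: optimal iterative thresholding algorithms," *Information and Inference*, 9, 899–933; arXiv:1804.08841.

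Lu S, Liu Y, Yin L, and Zhang K (2017), "Confidence intervals and regions for the lasso by using stochastic variational inequality techniques in optimization," *Journal of the Royal Statistical Society: Series B*, 79, 589–611.

Pilanci M, Wainwright MJ, and El Ghaoui L (2015), "Sparse learning via Boolean relaxations," *Mathematical Programming*, 151, 63–87.

Pötscher BM (2009), "Confidence sets based on sparse estimators are necessarily large," *Sankhyā A*, 71, 1–18.

Tibshirani R (1996), "Regression shrinkage and selection via the lasso," *Journal of the Royal Statistical Society: Series B*, 58, 267–288.

Xu H, Caramanis C, and Mannor S (2012), "Sparse algorithms are not stable: a no-free-lunch theorem," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 34, 187–193.

Yi S and Li Y (2026), "Relax-and-sparsify approximation algorithms for sparse ridge regression," arXiv:2611.19738.

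Yu G, Yin L, Lu S, and Liu Y (2020), "Confidence intervals for sparse penalized regression with random designs," *Journal of the American Statistical Association*, 115, 794–809.

Zhang CH (2010), "Nearly unbiased variable selection under minimax concave penalty," *The Annals of Statistics*, 38, 894–942.

Zhang Y, Wainwright MJ, and Jordan MI (2017), "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," *Electronic Journal of Statistics*, 11, 752–799.
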